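# A short proof of the recursion theorem for partitionable kernels

Claude

*Autonomous unpublished manuscript*

***Abstract*—A mapping kernel can be computed by recursive formulas when its mapping system is pretty decomposable and its inner kernel is partitionable. This is the main theorem of Shin's theory of partitionable kernels. The difficulty in proving it is that inclusion–exclusion may lead back to the expression being expanded. Shin's argument addresses this by ordering expressions through embeddings of strings and by deleting redundant operands. We replace both devices with one rule: when an intersection is requested inside its own expansion, keep just one operand of the union. A comparison of cardinalities shows that the rule is correct. The proof is self-contained and gives one explicit formula for all inputs. We also state two conventions that the original argument uses tacitly, and show that the theorem fails without either.**

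## I. Introduction

A kernel on structured data is often a sum of exponentially many terms, and its usefulness depends on a recurrence that evaluates the sum. Generalizing Haussler's convolution kernel ([1]), Shin and Kuboyama ([2]) introduced the *mapping kernel*

$$K(x,y)=\sum_{(x',y')\in M(x,y)}\kappa(x',y'),$$

where the *mapping system* $M$ specifies which components of $x$ and $y$ are compared. Shin, Cuturi and Kuboyama ([3]) gave recurrences for many tree kernels of this form, in which $\kappa$ is a product over vertices.

Shin ([4], Theorem 3) then gave a general criterion: recursive formulas exist if $M$ is *pretty decomposable* and $\kappa$ is *partitionable*. The theory was later applied to kernel design ([5]). The only earlier proof of the criterion that we know is the sketch in [4].

To see what has to be proved, suppose that $M$ is expressed through its values at smaller arguments by unions and concatenations. A sum over a concatenation factors by partitionability. A sum over $a\cup b$ is given by inclusion–exclusion, and pretty decomposability supplies an expression for $a\cap b$. That expression, however, may contain $a\cup b$ again, so the expansion need not stop.

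The argument of [4] orders expressions by the existence, at every input, of an injection between their values that respects containment of strings. It deletes redundant operands and then argues that each step descends strictly in this order. One of its comparisons needs repair: a factor need not lie below a concatenation, because the other factor may be empty at some inputs and nonempty at others.

The contribution of this paper is a proof that needs neither the order nor the deletions. We stop the expansion when an intersection repeats, so termination is immediate. Correctness comes down to the fact that

$$|A\cup B|\le |A\cap B|\quad\text{implies}\quad A=B$$

for finite sets $A$ and $B$.

The two summation rules that we use are Shin's, and we prove them again. Evaluating a decomposition by such rules is standard in semiring dynamic programming ([6], [7]). Cutting a derivation at a repeated symbol is also a familiar idea from formal languages, and Esparza, Kiefer and Luttenberger ([8]) use related arguments on derivation trees for equations over idempotent semirings. What we add is a cut that remains exact under inclusion–exclusion.

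Section II-A gives the definitions, and Section II-B explains the conventions through examples. Section II-C records the summation rules. Section II-D states and proves the theorem. The proof does not depend on any of the examples.

## II. Partitionable kernels and their recurrences

### A. Definitions

Let $\Sigma$ be an alphabet, and let $W=\bigcup_{k\ge0}(\Sigma^k\times\Sigma^k)$ be the set of pairs of strings of equal length. For $u,v\in W$, we write $uv$ for their componentwise concatenation. For finite $A,B\subseteq W$, we put $A\|B=\{uv\mid u\in A,\ v\in B\}$.

**Definition 1.** A family $\boldsymbol\kappa=(\kappa_1,\dots,\kappa_n):W\to\mathbb R^n$ is *partitionable* if there are $n\times n$ matrices $\mathbf Q_1,\dots,\mathbf Q_n$ such that

$$\boldsymbol\kappa(uv)=\boldsymbol\kappa(u)*\boldsymbol\kappa(v)\qquad(u,v\in W),$$

where $*$ is the bilinear operation on row vectors given by $(\boldsymbol p*\boldsymbol q)_i=\boldsymbol p\,\mathbf Q_i\,{}^{\mathsf t}\boldsymbol q$. □

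Let $(\mathcal X,<)$ be an ordered set in which the descending chains from each object have bounded length. A *reduction operation* is a map $\pi:\mathcal X\to\mathcal X$ with $\pi x<x$ for every non-minimal $x$. We fix finitely many reduction operations and a mapping system $M$, which assigns a finite subset of $W$ to each pair of objects.

An *atom* is a symbol $M(\sigma X,\tau Y)$, where $\sigma$ and $\tau$ are words in the reduction operations, not both empty. An *expression* is built from atoms and $\emptyset$ by the binary operations $\cup$ and $\|$. Substituting objects $(x,y)$ for $(X,Y)$ gives its *value*. These are the expressions of [4], with all substitutions of reduction operations carried down to the atoms.

**Definition 2.** The system $M$ is *pretty decomposable* if there are expressions $e_1,\dots,e_m$ with the following properties.

1) At every $(x,y)$, the value of $e_1$ is $M(x,y)$.
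2) For each sub-expression $a\cup b$ of any $e_i$, there is a $j$ such that $a\cap b=e_j$ at every $(x,y)$.

We choose one such $j$ for each union and call it the *index* of the union. □

The argument of [4] relies on the following two conventions without stating them, the first in its Lemma 1 and the second at the base of its induction. We adopt them as well.

**(C1)** *Concatenation does not merge terms.* In the concatenations occurring in $e_1,\dots,e_m$, distinct pairs $(u,v)$ give distinct elements $uv$. Alternatively, one may allow arbitrary concatenations and count with multiplicity. Values are then multisets, and $\cup$ and $\cap$ take the maximum and minimum of multiplicities. Our proof applies verbatim to both readings.

**(C2)** *Composite reductions reduce.* The nonempty words occurring in the atoms are themselves reduction operations. This is automatic if the given operations fix the minimal objects.

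Pairs with a minimal component serve as the initial cases of the recursion, since a minimal object cannot be reduced.

### B. Examples

The first two examples show that neither convention can be dropped.

**Example 1.** Let $\Sigma$ have one letter, and identify an element of $W$ with its length. The kernel $\kappa(t)=(-1)^t$ is partitionable with $n=1$. For $k\ge1$, let $A_k=\{4i,4i+1\mid 0\le i<k\}$. If repetitions are discarded, then

$$A_k\|A_k=\{4i,4i+1,4i+2\mid 0\le i\le 2k-2\}.$$

Thus $\kappa$ sums to $0$ over $A_k$ and to $2k-1$ over $A_k\|A_k$.

Take objects $o,p_k,q_k$ $(k\ge1)$ whose only relations are $o<q_k$ and $p_k<q_k$. Put $M(p_k,p_k)=A_k$ and $M(q_k,q_k)=A_k\|A_k$, and let $M$ be empty elsewhere. Put $\pi p_k=p_k$ and $\rho q_k=p_k$, and let all other values of $\pi$ and $\rho$ be $o$. Then

$$M(X,Y)=M(\pi X,\pi Y)\cup\big(M(\rho X,\rho Y)\,\|\,M(\rho X,\rho Y)\big),$$

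and the union is disjoint. Hence Definition 2 and (C2) hold. Yet $K(q_k,q_k)=2k-1$, while $K(x,y)=0$ whenever $x<q_k$ or $y<q_k$. No finite set of formulas in these smaller values can produce $K(q_k,q_k)$ for all $k$.

**Example 2.** Keep the same objects, system and kernel, but let $\pi$ exchange $p_k$ with $q_k$ and fix $o$. This is a reduction operation, and $M(X,Y)=M(\pi\pi X,Y)$. Now Definition 2 and (C1) hold, and recursive formulas are still impossible.

The next example illustrates the circularity that a proof must handle.

**Example 3.** Let $a,b,c$ be atoms, and let $\varepsilon$ be the pair of null strings. Suppose that at some inputs $a=b$ and $c=\{\varepsilon\}$, while at all others $a\cap b=\emptyset$ and $c=\emptyset$. Then

$$e_1=a\cup b,\qquad e_2=(a\cup b)\|c$$

satisfy condition 2) of Definition 2. Inclusion–exclusion expands $e_2$ forever, although neither operand of the union need be redundant.

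### C. Important properties

For finite $A$, let $S(A)=\sum_{u\in A}\boldsymbol\kappa(u)$. Counting each element on both sides gives

$$S(A\cup B)=S(A)+S(B)-S(A\cap B).\tag{1}$$

For a concatenation as in (C1), bilinearity gives

$$S(A\|B)=\sum_{u\in A}\sum_{v\in B}\boldsymbol\kappa(u)*\boldsymbol\kappa(v)=S(A)*S(B).\tag{2}$$

### D. Kernel computation

The mapping kernels to be computed form the vector

$$\boldsymbol K(x,y)=\big(K_1(x,y),\dots,K_n(x,y)\big)=S(M(x,y)).$$

**Theorem 1** (Shin [4], Theorem 3)**.** *Let $M$ be pretty decomposable and let $\boldsymbol\kappa$ be partitionable. There are finitely many atoms $M(\sigma_tX,\tau_tY)$, $t=1,\dots,N$, and a formula $\Phi$ built from $0,+,-$ and $*$, such that*

$$\boldsymbol K(x,y)=\Phi\big(\boldsymbol K(\sigma_1x,\tau_1y),\dots,\boldsymbol K(\sigma_Nx,\tau_Ny)\big)$$

*for all $x,y$. Outside the initial cases, $\sigma_tx<x$ or $\tau_ty<y$ holds for every $t$.*

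*Proof:* For a sub-expression $e$ of $e_1,\dots,e_m$ and a set $V\subseteq\{1,\dots,m\}$, we define a formula $F_V(e)$. The set $V$ records the intersections currently being expanded. With $j$ denoting the index of $a\cup b$, put

$$\begin{aligned}
F_V(\emptyset)&=0,\\
F_V(M(\sigma X,\tau Y))&=\boldsymbol K(\sigma X,\tau Y),\\
F_V(a\|b)&=F_V(a)*F_V(b),\\
F_V(a\cup b)&=\begin{cases}F_V(a)+F_V(b)-F_{V\cup\{j\}}(e_j)&\text{if } j\notin V,\\ F_V(a)&\text{if } j\in V.\end{cases}
\end{aligned}$$

Each call either enlarges $V$, or keeps $V$ and shortens the expression. Hence the recursion is finite.

Now fix $(x,y)$, and let expressions and formulas stand for their values there. In particular, $|e|$ is the cardinality of the value of $e$. We show by induction along the recursion that

$$F_V(e)=S(e)\quad\text{whenever}\quad |e|\le|e_i|\ \text{ for all } i\in V.\tag{3}$$

For $\emptyset$ and for atoms, this holds by definition.

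Let $e=a\cup b$ have index $j$. None of $a$, $b$ and $e_j=a\cap b$ is larger than $e$. If $j\notin V$, the induction hypothesis therefore applies to all three calls, and (1) gives (3). If $j\in V$, then $|a\cup b|\le|a\cap b|$. Hence $a$ and $e$ have the same value, and $F_V(e)=F_V(a)=S(a)=S(e)$.

Let $e=a\|b$. If both factors are nonempty, neither is larger than $e$, so the induction hypothesis and (2) give (3). If one factor is empty, the induction hypothesis applies to that factor, and its formula evaluates to $0$. By bilinearity $F_V(e)=0=S(e)$, whatever the value of the other formula.

For $V=\emptyset$ the condition in (3) is vacuous, so $\Phi=F_\emptyset(e_1)$ evaluates to $\boldsymbol K(x,y)$ at every $(x,y)$. Its arguments come from atoms, and (C2) gives the last assertion. ■

The shape of $\Phi$ depends only on the expressions and their indices. The kernel family enters through $*$ and the initial values. Thus, for a fixed decomposition, one step of the recurrence takes a constant number of vector operations, each costing $O(n^3)$ arithmetic operations. Outside the initial cases, a step lowers one argument and raises neither, so iteration reaches the initial cases after finitely many steps.

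For Example 3, the construction gives

$$S(a\cup b)=S(a)+S(b)-S(a)*S(c),$$

and the circularity has disappeared.

**Example 4.** We recover the recurrence for ordered forests. As in [4], let ${}^\bullet x$ be the root of the leftmost tree of $x$, and let ${}^{\circ\blacktriangle}x$ be the forest below that root. Let ${}^\circ x$ and ${}^\triangle x$ result from deleting that root and that whole tree, respectively. Let $M(x,y)$ consist of the pairs of nonempty isomorphic substructures, written as strings of vertices in preorder. With

$$r=M({}^\bullet X,{}^\bullet Y),\quad c=M({}^{\circ\blacktriangle}X,{}^{\circ\blacktriangle}Y),\quad d=M({}^\triangle X,{}^\triangle Y),$$

the decomposition (7)–(9) of [4] reads

$$e_1=\big(r\cup(r\|c)\cup(r\|d)\cup((r\|c)\|d)\big)\cup\big(M(X,{}^\circ Y)\cup M({}^\circ X,Y)\big).$$

The last union has intersection $e_2=M({}^\circ X,{}^\circ Y)$, and the others have intersection $e_3=\emptyset$. Convention (C1) holds because the factors use disjoint sets of vertices. Writing $\boldsymbol R,\boldsymbol C,\boldsymbol D$ for the kernel vectors of the atoms $r,c,d$, we obtain

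$$\begin{aligned}\boldsymbol K(x,y)={}&\boldsymbol R+\boldsymbol R*\boldsymbol C+\boldsymbol R*\boldsymbol D+(\boldsymbol R*\boldsymbol C)*\boldsymbol D\\&+\boldsymbol K(x,{}^\circ y)+\boldsymbol K({}^\circ x,y)-\boldsymbol K({}^\circ x,{}^\circ y).\end{aligned}$$

We take the forests with at most one vertex as the minimal objects. The initial values are then $\boldsymbol K(x,y)=\sum_{s\in x,\,t\in y}\boldsymbol\kappa(s,t)$.

## III. Conclusion

Shin's recursion theorem follows from one explicit expansion and one invariant on cardinalities. The proof covers partitionable families of every size, overlapping unions, empty factors, and intersections whose expressions refer to one another cyclically. If $e_1,\dots,e_m$ have $L$ sub-expressions in total, the construction involves at most $2^mL$ formulas $F_V(e)$. This bound does not depend on the data objects. We have not determined whether a bound polynomial in $L$ can always be achieved.
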